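# Online Peak Shaving with Lossy, Leaky and Speed-Limited Batteries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online peak shaving, a client uses a battery to lower its largest energy request over $n$ timeslots, knowing the peak demand in advance but not the individual demands. Johnson, Bar-Noy, Liu and Feng gave $H_n$-competitive algorithms for the peak reduction when the battery is lossless. They conjectured that the same ratio holds for an initially full battery that loses a fixed fraction of each charge. We prove this conjecture for both of their algorithms.

We then extend the guarantee to every battery with concave, monotone dynamics, a class that allows nonlinear losses, speed limits and self-discharge. If an idle battery keeps at least a fraction $\lambda$ of its charge per slot and starts at least $\pi^2/6-1\approx64.5\%$ full, we obtain the ratio $\sum_{j=1}^n(1+\lambda+\dots+\lambda^{j-1})^{-1}$. This is best possible for the class, and it equals $H_n$ when $\lambda=1$. From any initial level, the ratio we obtain is larger by less than one.

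Finally, we find the exact ratio in two settings with constant charging efficiency $\eta$ and no self-discharge. For an empty or unbounded battery without speed limits it is $1+\sum_{j=1}^{n-1}1/(j+\eta)$, provided $n\ge3$. For a full battery that takes an integer number $m\le n$ of slots to drain at top speed it is $1+H_n-H_m$. All lower bounds apply to randomized algorithms.

*Keywords:* online algorithms, competitive analysis, energy storage, peak shaving

## 1. Introduction

Large electricity customers pay for their highest rate of consumption as well as for the energy they use. A battery can reduce this charge by moving purchases from busy timeslots to quiet ones. Operating it online is difficult, because one slot in which the battery runs out can cancel the savings of the whole billing period.

Johnson, Bar-Noy, Liu and Feng [1] studied this problem with the peak demand $D$ announced in advance, measuring an algorithm by how far it lowers the peak. Their main theorem states that, for a perfectly efficient battery, one can always secure a $1/H_n$ fraction of the optimal reduction, where $H_n=\sum_{j\le n}1/j$. They adapted their two algorithms to batteries with conversion loss and supported the same ratio numerically, using nonconvex factor-revealing programs for several $n\le100$. They named an analytic proof as their primary open problem, and they listed speed limits and self-discharge as further extensions.

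The obstacle is that the lossless proof adds up an exact linear expression for the battery level. With losses, the worth of a unit of energy depends on whether the battery is charging or discharging. The online and offline schedules may do opposite things in the same slot.

We handle this by giving each slot a weight, taken from a hyperplane that would certify a failure of the algorithm. The offline schedule is then tested with these weights on its past slots and with a possibly larger weight on its current slot. The resulting inequalities are controlled by harmonic sums with a fractional offset.

### 1.1. Contributions

Throughout, $n$ and $D$ are known in advance. Let $\lambda\in(0,1]$ be the fraction of charge that is sure to survive an idle slot, and let $\kappa$ be the initial charge divided by the capacity. Write $[j]=1+\lambda+\dots+\lambda^{j-1}$, and define

$$
G_N(W)=\sum_{j=1}^N\frac1{[j]+\lambda^jW},\qquad H_n(\lambda)=G_n(0)=1+G_{n-1}(1),
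$$

$$
C_n(\lambda,\kappa)=\sup_{0<\eta\le1}\left\{\frac{\eta}{\eta+\kappa(1-\eta)}+G_{n-1}(\eta)\right\}.
$$

Thus $H_n(1)=H_n$.

Our main result (Theorem 4.4) is a $C_n(\lambda,\kappa)$-competitive algorithm for every *concave battery*. We always have $C_n(\lambda,\kappa)\le1+H_{n-1}(\lambda)$, and $C_n(\lambda,\kappa)=H_n(\lambda)$ once $\kappa\ge\kappa_0:=\pi^2/6-1$. So the guarantee $H_n$ holds for every concave battery that does not leak and starts at least two-thirds full.

For *linear* batteries, which have a constant efficiency $\eta$, we prove the conjecture of [1] (Theorem 5.2) and determine two further ratios exactly. Both battery classes are defined in Section 2, and Table 1 collects the results.

| Battery | Condition | Ratio achieved | Lower bound |
|---|---|---|---|
| concave | $\kappa\ge\kappa_0$ | $H_n(\lambda)$ | matching, for every linear battery with no discharge limit |
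| concave | any $\kappa$ | $C_n(\lambda,\kappa)$ | for the class, with $n\ge3$: matching if $\kappa\le1/(1+\lambda)$, otherwise within $0.08$ |
| linear, no speed limits | starts empty, or unbounded | $1+G_{n-1}(\eta)$ | matching for $n\ge3$ |
| linear, $\lambda=1$, capacity $B$, discharge limit $B/m$ | starts full, $m\in\{1,\dots,n\}$ | $1+H_n-H_m$ | matching |

*Table 1: Competitive ratios for peak reduction with known peak demand.*

The third row has two consequences for $\lambda=1$ and $n\ge3$. When $\eta=1$, it closes the gap between $H_n-1/2$ and $H_n$ that [1] left for an initially empty battery. When $\eta<1$, it shows that the conjectured ratio $H_n$ does not extend to empty or unbounded batteries.

**Examples.** Take $n=24$ half-hour slots and $\eta=2/3$. The optimal ratio is about $3.78$ for a full battery and $4.00$ for an empty one. For a full battery it becomes about $3.88$ if one percent of the charge leaks per slot. If instead the battery needs four hours to drain, it becomes about $2.06$.

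### 1.2. Related Work

The closest work is [1], whose preliminary versions are [2, 3]. From it we take the problem, the rule of securing a fixed fraction of the best savings on the input seen so far, and the instances in Proposition 3.1. That rule is related to the $\alpha$-policy of Hunsaker et al. [4], and the general method was later developed as *CR-Pursuit* by Lin et al. [5]. Our algorithm follows the same rule with a cap added. The new ingredient is the feasibility analysis. It can be read as an explicit dual solution, for all $n$, in the spirit of the factor-revealing programs of Jain et al. [6].

Mo, Lin, Chen and Qin give optimal online algorithms for peak reduction [7] and peak minimization [8] with storage that is only discharged. They allow a discharge limit and need only upper and lower bounds on the demands. Their optimal ratios are computed by solving linear-fractional programs, and they show that randomization does not help in their model. Since their storage is never recharged and does not leak, their results do not cover the conjecture of [1]. Conversely, we need the exact peak demand and they do not. We know of no earlier proof of the conjecture.

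## 2. Model and Preliminaries

**Definition 2.1.** In slot $t=1,\dots,n$ the algorithm sees a demand $d_t$ and makes a request $q_t$. The *discharge* is $u_t=d_t-q_t$, and a negative discharge is a charge. The peak $D=\max_td_t$ is known in advance, and $x_t=D-d_t\ge0$ is the *headroom*. The *savings* are
$$D-\max_tq_t=\min_t(u_t+x_t).$$

As in [1], demands are net of any free energy and may be negative. An algorithm is *$c$-competitive* if, for every $D$ and every demand curve with peak $D$, it is feasible and its expected savings are at least $OPT/c$. Here $OPT$ denotes the optimal offline savings.

The battery has capacity $B\in(0,\infty]$ and initial level $\beta$. Levels are real numbers in $[0,B]$. We put $\kappa=\beta/B$, with $\kappa=0$ if $B=\infty$.

**Definition 2.2.** A *concave battery with retention $\lambda$* is a function $F(b,u)$ giving the level reached from level $b$ after discharge $u$, or $-\infty$ if this discharge is impossible. We require:

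- (B1) $F$ is jointly concave and upper semicontinuous.
- (B2) $F$ is nondecreasing in $b$ and nonincreasing in $u$.
- (B3) $F(b,0)\ge\lambda b$ for every $b$.
- (B4) For every $b$, $F(b,u)=-\infty$ for all sufficiently large $u$.

A discharge curve is *feasible* if the levels $b_1=\beta$, $b_{t+1}=F(b_t,u_t)$ are all nonnegative.

Energy that the battery cannot absorb is discarded. In practice one would lower the request instead, which cannot raise the peak.

**Definition 2.3.** A *linear battery* has efficiency $\eta\in(0,1]$, charge limit $\gamma\in[0,\infty]$ and discharge limit $\delta\in(0,\infty]$. With $\varphi(u)=\max\{u,\eta u,-\eta\gamma\}$, its dynamics are
$$
F(b,u)=\min\{B,\ \lambda b-\varphi(u)\}\quad\text{if }u\le\delta\text{ and }\varphi(u)\le\lambda b,
$$
and $F(b,u)=-\infty$ otherwise. It has *no speed limits* if $\gamma=\delta=\infty$.

Linear batteries are concave. The lossy batteries of [1] are the linear ones with $\lambda=1$ and no speed limits. The battery remains concave if $\varphi$ is replaced by any finite, nonconstant, nondecreasing convex function with $\varphi(0)=0$. It also remains concave if $\delta$ is a continuous, concave, nondecreasing function of the level.

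Let $\sigma=\max\{u:F(B,u)\ge0\}$ be the largest possible discharge in one slot. If $B=\infty$, put $\sigma=\infty$.

**Lemma 2.4.** *For a concave battery, the following hold.*

*(a) The set $P\subseteq\mathbb R^n$ of feasible curves is closed, convex and closed downward. It contains $0$, and it contains every shorter feasible curve padded with zeros.*

*(b) If $(z_1,\dots,z_t)$ is feasible and $j\ge t$, then so is $(z_1,\dots,z_{t-1},0,\dots,0,\lambda^{j-t}z_t)$, with its last entry in slot $j$.*

*(c) If $\kappa>0$, the one-slot curve $(\kappa\sigma)$ is feasible.*

*Proof.* By (B1), (B2) and induction on $t$, the levels of a mixture of feasible curves are at least the mixture of their levels. Likewise, if feasible curves converge, each level of the limit curve is at least the limit superior of the corresponding levels. So $P$ is convex and closed. The rest of (a) follows from (B2) and (B3).

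Since $F(0,0)\ge0$, concavity shows that $F(b,u)\ge0$ implies $F(\theta b,\theta u)\ge0$ for $\theta\in[0,1]$. Taking $\theta=\kappa$ gives (c). For (b), note that $j-t$ idle slots leave at least a fraction $\lambda^{j-t}$ of the level, and take $\theta=\lambda^{j-t}$. ∎

**Threshold algorithms.** Define
$$
S_t=\max\{s\le\sigma:\ (s-x_1,\dots,s-x_t)\text{ is feasible}\}.
$$
The maximum exists and is nonnegative by Lemma 2.4(a) and (B4). It depends only on $D$ and the first $t$ demands. For $c\ge1$, Algorithm $\mathrm{CAP}(c)$ is the following rule:

> In slot $t$, request $D-S_t/c$. Equivalently, discharge $u_t=S_t/c-x_t$.

**Observation 2.5.** *If $\mathrm{CAP}(c)$ is feasible on all inputs, then it is $c$-competitive.*

*Proof.* A schedule with savings $s$ has $u_k\ge s-x_k$ for every $k$, so the curve $(s-x_k)_k$ is feasible. Some slot has $x_k=0$, so $s\le\sigma$. Hence $OPT\le S_t$ for all $t$, and the algorithm saves $\min_tS_t/c\ge OPT/c$. ∎

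One can approximate $S_t$ by bisection, with $t$ evaluations of $F$ per test. Using a smaller value in place of $S_t$ preserves feasibility. In particular, if requests must be nonnegative, one may use $\min\{S_t,D\}$ with the same guarantee.

## 3. Lower Bounds

The bounds in this section hold for randomized algorithms. They use only demands in $[0,D]$, and the offline schedules make only nonnegative requests. We describe inputs by their headroom curves.

**Proposition 3.1.** *For a linear battery with $\beta>0$, every $c$-competitive algorithm has*
$$
c\ge\sum_{t=1}^n\min\left\{\frac{\delta}{\lambda^t\beta},\frac1{[t]}\right\}.
$$
*In particular, $c\ge H_n(\lambda)$ if $\delta=\infty$. If $\lambda=1$, $\beta=B$ and $\delta=B/m$ with $m\in\{1,\dots,n\}$, then $c\ge1+H_n-H_m$.*

*Proof.* Take $D\ge\beta$. Let input $t$ have headroom $0$ in the first $t$ slots and $D$ afterwards. Discharging at a constant rate for $t$ slots gives $OPT\ge\min\{\delta,\lambda^t\beta/[t]\}$.

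Inputs $t$ and $n$ agree through slot $t$. Hence, on input $n$,
$$\mathbb E u_t\ge\frac1c\min\{\delta,\lambda^t\beta/[t]\}.$$
Since $\varphi(u)\ge u$, feasibility gives $\sum_t\lambda^{-t}u_t\le\beta$. Taking expectations proves the claim. ∎

A battery with little initial charge admits a harder input. The first slot forces the online algorithm to keep its request low, so it stores less than the offline schedule does.

**Proposition 3.2.** *For a linear battery with no speed limits, $n\ge3$ and $\kappa\le1/(1+\lambda)$, every $c$-competitive algorithm has*
$$
c\ge\frac{\eta}{\eta+\kappa(1-\eta)}+G_{n-1}(\eta).
$$

*Proof.* If $B<\infty$, put $\rho=\lambda B$. If $B=\infty$, take any $\rho>2\beta$. Let $\kappa'=\lambda\beta/\rho\le1/(1+\lambda)$, and set
$$
x_1=(1-\kappa')\rho,\qquad D=\rho+\frac{\rho}{\eta\lambda},\qquad M=\lambda\beta+\eta x_1=\rho\bigl(\eta+\kappa'(1-\eta)\bigr).
$$

Input $0$ is $(x_1,D,0,D,\dots,D)$. Requesting $D-\rho$ in the first three slots empties the battery, refills it to $\rho/\lambda\le B$, and empties it again. So $OPT\ge\rho$.

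For $1\le j\le n-1$, input $j$ consists of $x_1$, then $j$ zeros, then copies of $D$. Let
$$s_j=\frac{\lambda^jM}{[j]+\lambda^j\eta}.$$
We have $s_j\le x_1$, because $\lambda^j\kappa'\le1-\kappa'\le[j](1-\kappa')$. Requesting $D-s_j$ therefore charges the battery in slot 1, to level $M-\eta s_j\le B$. Since $\lambda^j(M-\eta s_j)=[j]s_j$, this level supports $j$ discharges of size $s_j$. So $OPT\ge s_j$.

Now run the algorithm on input $n-1$, and put $y_t=u_t+x_t$. Comparison with input $0$ gives $\mathbb Ey_1\ge\rho/c$. Comparison with input $j$ gives $\mathbb Ey_{j+1}\ge s_j/c$. Use $\varphi(u)\ge\eta u$ in slot 1 and $\varphi(u)\ge u$ afterwards. Feasibility then gives
$$
\eta y_1+\sum_{j=1}^{n-1}\lambda^{-j}y_{j+1}\le M.
$$
Hence $c\ge\eta\rho/M+G_{n-1}(\eta)$. If $B<\infty$, then $\kappa'=\kappa$ and we are done. If $B=\infty$, let $\rho\to\infty$. ∎

## 4. Concave Batteries

### 4.1. Harmonic Sums with an Offset

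The function $G_N(W)$ is nonincreasing in $W$ and nondecreasing in $N$, with $G_0=0$. For $0<L\le1$, put
$$
\psi_L(y)=\frac1{1+Ly}-\frac1{1+y}=\frac{(1-L)y}{(1+y)(1+Ly)}.
$$
This function is nonnegative. It is nondecreasing on $[0,1]$, since $1/y+Ly$ decreases on $(0,1]$.

**Lemma 4.1.** *Let $N\ge1$ and $W\ge0$.*

*(a) If $0\le w\le1$, then $G_N(W)\ge\dfrac{w}{1+\lambda W}+G_{N-1}(\lambda W+w)$.*

*(b) If $W\le1$, then $G_N(W)\ge\psi_\lambda(W)+G_{N-1}(\lambda W)$.*

*Proof.* (a) Put $y_j=[j+1]+\lambda^{j+1}W$. Then $y_0=1+\lambda W$, $y_j=1+\lambda y_{j-1}$, and $G_N(W)=\sum_{j=0}^{N-1}1/y_j$. The $j$th denominator of $G_{N-1}(\lambda W+w)$ is $y_j-\lambda^j(1-w)$, which is at least $\lambda y_{j-1}$. Therefore
$$
\begin{aligned}
G_{N-1}(\lambda W+w)-\sum_{j=1}^{N-1}\frac1{y_j}
&\le(1-w)\sum_{j=1}^{N-1}\frac{\lambda^{j-1}}{y_{j-1}y_j}\\
&=(1-w)\sum_{j=1}^{N-1}\left(\frac{\lambda^{j-1}}{y_{j-1}}-\frac{\lambda^j}{y_j}\right)\le\frac{1-w}{y_0}.
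\end{aligned}
$$
Rearranging gives (a).

(b) Put
$$a_j=\frac1{[j]+\lambda^{j+1}W}-\frac1{[j]+\lambda^jW}.$$
The last term of $G_N(W)$ is at least $1/[N+1]\ge1-\lambda$. It therefore suffices to show that $\psi_\lambda(W)+\sum_{j=1}^{N-1}a_j\le1-\lambda$.

Both $\psi_\lambda(W)$ and $a_1=\psi_\lambda(\lambda W)$ are at most $\psi_\lambda(1)=\frac{1-\lambda}{2(1+\lambda)}$. For $j\ge2$, using $W\le1$,
$$
a_j\le\frac{(1-\lambda)\lambda^jW}{[j]\,([j]+\lambda^jW)}\le\frac{(1-\lambda)\lambda^j}{[j][j+1]}=(1-\lambda)\left(\frac1{[j]}-\frac1{[j+1]}\right).
$$
These terms sum to at most $(1-\lambda)\bigl(\frac1{1+\lambda}-(1-\lambda)\bigr)=\frac{(1-\lambda)\lambda^2}{1+\lambda}$. The total is at most $(1-\lambda)\frac{1+\lambda^2}{1+\lambda}\le1-\lambda$. ∎

**Lemma 4.2.** *We have $H_n(\lambda)\le C_n(\lambda,\kappa)\le1+H_{n-1}(\lambda)$. The upper bound is attained when $\kappa=0$, and the lower bound is attained when $\kappa\ge\kappa_0$. If $\kappa\ge1/2$, then $C_n(\lambda,\kappa)<H_n(\lambda)+0.08$.*

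*Proof.* Taking $\eta=1$ gives the lower bound. The two terms in the definition of $C_n$ are at most $1$ and $G_{n-1}(0)$, and for $\kappa=0$ they tend to these values as $\eta\to0$.

The remaining claims are trivial for $n=1$. Let $n\ge2$, $\kappa>0$ and $a=(1-\kappa)/\kappa$. The expression in the definition of $C_n$ exceeds $H_n(\lambda)$ by
$$
(1-\eta)\left(K(\eta)-\frac1{1+a\eta}\right),\qquad\text{where}\quad K(\eta)=\sum_{j=1}^{n-1}\frac{\lambda^j}{([j]+\lambda^j\eta)[j+1]}.
$$
The sum $K(0)$ telescopes and is at most $1$. The AM–GM inequality gives $[j+1]\ge(j+1)\lambda^{j/2}$, so $K(1)\le\sum_{j\ge1}(j+1)^{-2}=\kappa_0$.

Up to a constant factor, $1/K$ is a harmonic mean of positive affine functions, so it is concave. Thus $1/K(\eta)\ge1+a_0\eta$, where $a_0=(1-\kappa_0)/\kappa_0>0.55$.

If $\kappa\ge\kappa_0$, then $a\le a_0$ and the excess is nonpositive. If $\kappa\ge1/2$, then $a\le1$ and the excess is at most
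$$(1-a_0)\frac{\eta(1-\eta)}{1+\eta}\le0.45\,(3-2\sqrt2)<0.08.\qquad∎$$

### 4.2. A Weighted Inequality

The next lemma is the core of the feasibility proofs, and it does not refer to a battery.

**Lemma 4.3.** *Let $1\le N\le n$ and $A\ge0$. For $t\le N$, let $x_t\ge0$, $p_t>0$ and $0\le v_t\le p_t$, with $p_t\ge\lambda p_{t+1}$ for $t<N$. Suppose that real numbers $S_t$ satisfy*
$$
\sum_{k<t}v_k(S_t-x_k)+p_t(S_t-x_t)\le A\qquad(1\le t\le N).\tag{4.1}
$$
*Then $\sum_{t\le N}v_t(S_t/c-x_t)\le A$ under either of the following conditions:*

*(i) $c\ge1+G_{n-1}(v_1/p_1)$.*

*(ii) $c\ge C_n(\lambda,\kappa)$ for some $\kappa\in(0,1]$; $p_t=\max_{t\le j\le N}\lambda^{j-t}v_j$ for all $t$; and some real $\sigma$ satisfies $\kappa p_1\sigma\le A$ and $S_t\le\sigma$ for all $t$.*

*Proof.* Define
$$
V_t=\sum_{k\le t}v_k,\qquad M_t=A+\sum_{k\le t}v_kx_k,\qquad\Delta_t=\sum_{k\le t}v_kS_k,
$$
$$
w_t=\frac{v_t}{p_t},\qquad U_t=\frac{V_{t-1}}{p_t},\qquad W_t=U_t+w_t,\qquad h_t=c-G_{n-t}(W_t),
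$$
with $W_0=0$. We prove by induction on $t$ that
$$
\Delta_t\le h_tM_t.\tag{4.2}
$$
Since $h_N\le c$, the case $t=N$ gives the lemma.

Either condition gives $c\ge H_n(\lambda)$. So $h_0\ge0$, and (4.2) holds for $t=0$. Since $p_{t-1}\ge\lambda p_t$, we have $U_t\ge\lambda W_{t-1}$. Lemma 4.1(a) then yields
$$
h_t-h_{t-1}\ge\frac{w_t}{1+U_t}\ge0.\tag{4.3}
$$
Multiplying (4.1) by $w_t$ gives
$$
(1+U_t)v_tS_t\le w_tM_{t-1}+v_tx_t.\tag{4.4}
$$

*Case 1: $h_t\ge1/(1+U_t)$.* By the induction hypothesis, (4.4) and (4.3),
$$
\Delta_t\le\left(h_{t-1}+\frac{w_t}{1+U_t}\right)M_{t-1}+\frac{v_tx_t}{1+U_t}\le h_tM_t.
$$
Under condition (i) we have $h_t\ge h_1\ge1$ for all $t\ge1$. Only this case then occurs, and the proof under (i) is complete.

*Case 2: $h_t<1/(1+U_t)$, under condition (ii).* We prove (4.2) directly. Scale the weights and $A$ so that $p_1=1$.

We first show that little weight has accumulated by slot $t$. Some $j$ has $\lambda^{j-1}v_j=1$. For $k\le j$ we have $p_k\ge\lambda^{j-k}v_j=\lambda^{1-k}$ and $1=p_1\ge\lambda^{k-1}p_k$, so $p_k=\lambda^{1-k}$. Let $\ell\le j$ be the least index with $V_\ell\ge1$. Then $W_\ell\ge\lambda^{\ell-1}$, and $\ell-1$ applications of Lemma 4.1(a) with $w=0$ give
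$$
G_{n-\ell}(W_\ell)\le G_{n-1}(1)\le c-1.
$$
Thus $h_\ell\ge1$. As $h_t<1$ and $h$ is nondecreasing, $t<\ell$. Hence $V_t<1$, and $p_k=\lambda^{1-k}\ge1$ for all $k\le t$.

Write $V=V_t$, $V'=V_{t-1}$ and $L=\lambda^{t-1}$, so that $W_t=LV$ and $U_t=LV'$. If $V=0$, then $\Delta_t=0$ and (4.2) holds. Otherwise put
$$
g=\frac{V}{V+\kappa(1-V)}.
$$
The definition of $C_n$ gives $g\le c-G_{n-1}(V)$. Applying Lemma 4.1(b) $t-1$ times, the $\psi$ terms telescope and give $G_{n-1}(V)\ge\psi_L(V)+G_{n-t}(LV)$. Therefore
$$
g\le h_t-\psi_L(V)\le h_t-\psi_L(V')<\frac1{1+LV'}-\psi_L(V')=\frac1{1+V'}.
$$
In particular $g\le h_t$, and $1+U_k\le1+V'<1/g$ for all $k\le t$.

Now put $Z_k=M_k-V_k\sigma$, so that $Z_0=A$. Using (4.4) and the identity $U_kv_k=w_kV_{k-1}$, we obtain
$$
Z_k=Z_{k-1}+v_kx_k-v_k\sigma\ge(1-w_k)Z_{k-1}-(1+U_k)v_k(\sigma-S_k).
$$
Each $\sigma-S_k$ is nonnegative. Also $w_k\le v_k$ for $k\le t$, so $\prod_{k\le t}(1-w_k)\ge1-V$. Unrolling the recurrence gives
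$$
M_t-V\sigma\ge(1-V)A-\frac{V\sigma-\Delta_t}{g}.
$$
Multiply by $g$ and use $(1-g)V=g\kappa(1-V)$. The result is
$$
gM_t\ge\Delta_t+g(1-V)(A-\kappa\sigma)\ge\Delta_t.
$$
Since $g\le h_t$, this proves (4.2). ∎

### 4.3. Feasibility and Optimality

**Theorem 4.4.** *For every concave battery with retention $\lambda$ and initial charge fraction $\kappa$, Algorithm $\mathrm{CAP}(c)$ with $c=C_n(\lambda,\kappa)$ is feasible and $c$-competitive. In particular, it is $H_n(\lambda)$-competitive if $\kappa\ge\pi^2/6-1$.*

*Proof.* Suppose that the curve $u=(S_t/c-x_t)_{t\le n}$ is not in $P$. Since $P$ is closed and convex, there are $v\in\mathbb R^n$ and $A\in\mathbb R$ with
$$
v\cdot z\le A<v\cdot u\qquad\text{for all }z\in P.
$$
We have $A\ge0$ because $0\in P$, and $v\ge0$ because $P$ is closed downward. Let $N$ be the last index with $v_N>0$. For $t\le N$, put
$$p_t=\max_{t\le j\le N}\lambda^{j-t}v_j.$$
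Then $p_t>0$ and $p_t\ge v_t$, and $p_t\ge\lambda p_{t+1}$ for $t<N$.

The curve $(S_t-x_1,\dots,S_t-x_t)$ is feasible. Use Lemma 2.4(b) to postpone its last entry to a slot $j$ attaining the maximum in $p_t$, and pad with zeros. Applying $v\cdot z\le A$ to the resulting curve gives (4.1).

If $\kappa=0$, then $c=1+G_{n-1}(0)$, so condition (i) of Lemma 4.3 holds. If $\kappa>0$, postponing the feasible one-slot curve $(\kappa\sigma)$ in the same way gives $\kappa p_1\sigma\le A$, so condition (ii) holds. In both cases the lemma yields $v\cdot u\le A$, a contradiction.

The competitive ratio follows from Observation 2.5, and the last statement follows from Lemma 4.2. ∎

**Corollary 4.5.** *Fix $n$, $\lambda$ and $\kappa$. Let $c^*$ be the supremum, over concave batteries with these parameters, of the optimal randomized competitive ratio. Then $c^*=C_n(\lambda,\kappa)$ if $\kappa\ge\kappa_0$, or if $n\ge3$ and $\kappa\le1/(1+\lambda)$. For $1/(1+\lambda)<\kappa<\kappa_0$,*
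$$
H_n(\lambda)\le c^*\le C_n(\lambda,\kappa)<H_n(\lambda)+0.08.
$$

*Proof.* Theorem 4.4 gives $c^*\le C_n(\lambda,\kappa)$. For $n\ge3$ and $\kappa\le1/(1+\lambda)$, take the supremum over $\eta$ in Proposition 3.2. The other cases follow from Proposition 3.1 and Lemma 4.2, since $1/(1+\lambda)\ge1/2$. ∎

## 5. Linear Batteries

For a linear battery the weights can be read off from the run of the algorithm. This lets us analyze the algorithms of [1] as they stand, and it gives sharper ratios for particular batteries.

Suppose that a curve $u$ with all $u_k\le\delta$ first fails in slot $t$. Let $s\le t$ be the last slot that starts with a full battery, or $s=1$ if there is none. Let $b$ be the level at the start of slot $s$. We call $[s,t]$ the *failure region*, renumber its slots as $1,\dots,N$, and put $p_k=\lambda^{-k}$.

**Lemma 5.1.** *There are $A\ge b$ and weights $v_k=w_kp_k$, with $w_k\in\{0,\eta,1\}$, such that the following hold on the failure region.*

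*(a) $\sum_kv_ku_k>A$.*

*(b) Any numbers $S_k$ with*
$$
\sum_{i\le k}p_i\varphi(S_k-x_i)\le b\qquad(1\le k\le N)\tag{5.1}
$$
*satisfy (4.1). The values $S_k$ used by $\mathrm{CAP}$ satisfy (5.1).*

*(c) If $\gamma=\infty$, then $w_k\ge\eta$ for all $k$. If $\lambda=1$ and $\beta=B$, then $w_1=1$.*

*Proof.* No slot of the region before the last one ends with a full battery. So $b_{k+1}=\lambda b_k-\varphi(u_k)$ for $k<N$, while $\varphi(u_N)>\lambda b_N$. Hence $\sum_kp_k\varphi(u_k)>b$.

The function $\varphi$ is the maximum of the affine functions $z\mapsto wz-e$ with $(w,e)$ equal to $(1,0)$, $(\eta,0)$ or $(0,\eta\gamma)$. The last pair is absent if $\gamma=\infty$. Choose $(w_k,e_k)$ attaining the maximum at $u_k$, taking $(1,0)$ if $u_k\ge0$. Put $A=b+\sum_kp_ke_k$. This gives (a) and the first part of (c).

To derive (4.1) from (5.1), use $\varphi(z)\ge w_iz-e_i$ for $i<k$, and use $\varphi(z)\ge z$ for $i=k$.

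Every feasible curve enters the region at level at most $b$, because either $b=B$ or $s=1$. Its levels then satisfy $b_{i+1}\le\lambda b_i-\varphi(z_i)$, where $z_i$ is its discharge. Applying this to the curve that defines $S_k$ gives (5.1).

Finally, if $\lambda=1$ and $\beta=B$, then $b=B$. A first discharge $u_1\le0$ would succeed and leave the battery full, contrary to the choice of $s$. Thus $u_1>0$ and $w_1=1$. ∎

### 5.1. The Conjectured Algorithms

Let $\lambda=1$, with no speed limits and $\beta=B<\infty$. The *generalized average* $\mu(i,j)$ of [1] is the unique $\mu$ satisfying
$$\sum_{k=i}^j\varphi(d_k-\mu)=B.$$
Let $s_t\le t$ be the last slot that starts with a full battery. The two algorithms of [1] request the thresholds in Table 2, or less when the battery fills. Their running times are established in [1].

| Algorithm | Threshold in slot $t$ | Total time |
|---|---|---|
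| 2.a | $D-\bigl(D-\max_{i\le j\le t}\mu(i,j)\bigr)/H_n$ | $O(n^2\log n)$ |
| 2.b | $D-\bigl(D-\mu(s_t,t)\bigr)/H_{n-s_t+1}$ | $O(n\log n)$ |

*Table 2: The lossy-battery algorithms of Johnson et al.*

**Theorem 5.2.** *For every $n$ and every efficiency $\eta\in(0,1]$, Algorithms 2.a and 2.b are feasible and $H_n$-competitive for an initially full linear battery with $\lambda=1$ and no speed limits. No randomized algorithm has a smaller ratio.*

*Proof.* Suppose that one of the algorithms fails, and apply Lemma 5.1 to its failure region $[s,t]$. Here $b=B$, all $p_k=1$, and the first slot of the region has weight $1$.

For Algorithm 2.b, $s_k=s$ throughout the region. It therefore discharges $S_k/H_{n-s+1}-x_k$ with $S_k=D-\mu(s,k)$, and these values satisfy (5.1) with equality. Apply Lemma 4.3(i) with $n-s+1$ in place of $n$, noting that $H_{n-s+1}=1+G_{n-s}(1)$. The conclusion contradicts Lemma 5.1(a).

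Algorithm 2.a discharges $S_k/H_n-x_k$ with $S_k\le D-\mu(s,k)$, so (5.1) holds again. Lemma 4.3(i) with $c=H_n$ gives the same contradiction. Both algorithms are thus feasible.

A feasible schedule with peak request $T$ has $\sum_{k=i}^j\varphi(d_k-T)\le B$ on every interval. Hence $0\le OPT\le D-\mu(i,j)$ for all $i\le j$, and both algorithms keep every request at or below $D-OPT/H_n$. The lower bound is Proposition 3.1. ∎

### 5.2. Empty and Unbounded Batteries

**Theorem 5.3.** *For a linear battery with no speed limits, and with any capacity and initial level, $\mathrm{CAP}(c)$ is feasible and $c$-competitive for*
$$
c=1+\sum_{j=1}^{n-1}\frac1{[j]+\lambda^j\eta}.
$$
*If $n\ge3$ and either $\beta=0$ or $B=\infty$, no randomized algorithm has a smaller ratio.*

*Proof.* On a failure region, Lemma 5.1 gives (4.1) with $v_1/p_1\ge\eta$. So $c=1+G_{n-1}(\eta)$ satisfies condition (i) of Lemma 4.3, which contradicts Lemma 5.1(a). Observation 2.5 gives the ratio. The lower bound is Proposition 3.2 with $\kappa=0$. ∎

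### 5.3. Limited Discharge Speed

A discharge limit restricts the offline schedule more than the online one, and the optimal ratio drops accordingly.

**Theorem 5.4.** *Consider an initially full linear battery with $\lambda=1$, arbitrary $\eta$ and $\gamma$, and $\delta\le B/m$ for some $m\in\{1,\dots,n\}$. Then $\mathrm{CAP}(c)$ is feasible and $c$-competitive for $c=1+H_n-H_m$. If $\delta=B/m$, no randomized algorithm has a smaller ratio.*

*Proof.* We have $S_k\le\sigma\le\delta$, so the algorithm respects the discharge limit. Suppose that it fails, and apply Lemma 5.1. Then $p_k=1$, $v_k=w_k$, $w_1=1$ and $A\ge B$. We use the notation $V_k$, $M_k$, $\Delta_k$ from the proof of Lemma 4.3, and put
$$
\alpha_k=\frac{w_k}{\max\{m,\,1+V_{k-1}\}}.
$$
We claim that
$$
w_kS_k\le\alpha_kM_{k-1}+\frac{w_kx_k}{m}.
$$
If $1+V_{k-1}\le m$, this follows from $S_k\le\delta\le A/m$. Otherwise it follows from (4.4). Summing over $k$, and using $\alpha_1=1/m$ and $M_0=A$, gives
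$$
\Delta_N\le\frac Am+M_N\sum_{k\ge2}\alpha_k+\frac{M_N-A}{m}=M_N\sum_k\alpha_k.
$$
It remains to show that $\sum_k\alpha_k\le c$. Then $\Delta_N\le cM_N$, which contradicts Lemma 5.1(a).

If $V_N\le m$, the sum is at most $1\le c$. Otherwise let $\tau\ge0$ be the least index with $V_\tau\ge m-1$, and write $V_\tau=m-1+w$ with $0\le w<1$. The first $\tau$ terms sum to $V_\tau/m$. By repeated use of Lemma 4.1(a), the remaining terms sum to at most $G_{n-\tau}(V_\tau)$.

If $w=0$, then $\tau\ge m-1$, so $G_{n-\tau}(V_\tau)\le G_{n-m+1}(m-1)$. If $w>0$, then $\tau\ge m$, and Lemma 4.1(a) gives
$$
G_{n-\tau}(V_\tau)\le G_{n-m}(m-1+w)\le G_{n-m+1}(m-1)-\frac wm.
$$
In both cases,
$$
\sum_k\alpha_k\le\frac{m-1}{m}+G_{n-m+1}(m-1)=\frac{m-1}{m}+H_n-H_{m-1}=c.
$$
Observation 2.5 gives the ratio, and Proposition 3.1 gives the lower bound. ∎

## 6. Conclusion

With the peak demand known, the ratio $H_n$ does not depend on the battery being lossless. It holds for every concave battery that keeps its charge when idle and starts at least $\pi^2/6-1$ full, and for initially full lossy batteries it is attained by the algorithms of Johnson et al. Self-discharge replaces $H_n$ by $H_n(\lambda)$. Several questions remain open:

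- The exact worst-case ratio for $1/(1+\lambda)<\kappa<\pi^2/6-1$, where our bounds differ by less than $0.08$.
- The exact ratio when a discharge limit is combined with self-discharge, or when $B/\delta$ is not an integer.
- Systems of several batteries or several kinds of demand, where the algorithm must also decide online how to divide each discharge.
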